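# Wavelet-Kernel Estimation and the Minimax Cost of Slow Uniform Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the minimax squared error for estimating a Hölder regression function or design density, with bounded responses and a design density bounded below. The sample is stationary, and its $\phi$- and $\beta$-mixing coefficients are bounded by nonincreasing functions $a\ge b$ with $a\to0$. At a fixed point, the independent-data rate is attainable if and only if $b(n)=O(1/\sqrt{\log n})$. If $b$ is regularly varying in $\log n$ and $a/b\to\infty$, the risk has the order given by an independent sample of size $n\exp\{-(\sqrt{8\pi}\,\lambda+o(1))\,b(n)\sqrt{\log n}\}$, where $\lambda$ is explicit. Under the same conditions we find the sup-norm risk to the same accuracy, and the exact constant at which it leaves the independent-data rate. Wavelet-kernel estimators attain the upper bounds, and the lower bounds hold for all estimators.

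**Key words:** Wavelets · uniform mixing · absolute regularity · minimax risk · effective sample size · Hölder space

## 1. INTRODUCTION

Wavelet kernels were applied to regression by Antoniadis, Grégoire and McKeague [1]. Afshari [2] studied these estimators at a fixed point for uniformly mixing data, and obtained variances of the independent-data order when $\sum_m\phi^{1/2}(m)<\infty$. Many other sufficient conditions are known. Ibragimov's dyadic argument [3] controls variances when $\sum_k\phi^{1/2}(2^k)<\infty$, and Bradley [4] treated kernel density estimators under the corresponding $\rho$-mixing condition. Viennet [5] bounded integrated risks under summable $\beta$-mixing. Deb and Mukherjee [6] obtained independent-data rates for rich function classes under nonsummable polynomial mixing.

These results do not say how much uniform mixing is necessary, or what the best estimator loses when there is less. We address both questions in the random design model

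$$Y_t=r(X_t)+\varepsilon_t,\qquad E(\varepsilon_t\mid X_t)=0,\qquad t=1,\dots,n. \tag{1.1}$$

The pairs $(X_t,Y_t)$ are stationary, $Y_t$ is bounded, and the errors may be dependent. Both $r$ and the density $f$ of $X_t$ have Hölder smoothness $s$ on $[0,1]^d$, and $f$ is bounded below. Suppose that $\phi\le a$ and $\beta\le b$, where $b\le a\to0$ are nonincreasing. Theorem 3.7 gives the following for both $r$ and $f$.

1. The pointwise minimax squared error is $O(n^{-2s/(2s+d)})$ if and only if $b(n)=O(1/\sqrt{\log n})$. The choice $a=b$ gives the necessary and sufficient rate of uniform mixing.
2. If $b$ is regularly varying in $\log n$ and $a/b\to\infty$, the pointwise and sup-norm minimax squared errors have the orders

$$\Big(\frac{e^{(1+o(1))A_n}}{n}\Big)^{\frac{2s}{2s+d}}\quad\text{and}\quad\Big(\frac{\log n+e^{(1+o(1))A_n}}{n}\Big)^{\frac{2s}{2s+d}},\qquad A_n=\sqrt{8\pi}\,\lambda\,b(n)\sqrt{\log n},$$

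with $\lambda$ given in (3.4). In this setting the $\beta$-mixing rate alone sets the cost, and the rate of uniform mixing plays no part. For regularly varying $a=b$, we determine the pointwise exponent only up to a constant factor.

The upper bounds rest on a sharp inequality between $\beta$ and the growth of variance across time scales. It is a quantitative, non-Gaussian relative of the spectral criterion of Ibragimov and Solev [7] for absolutely regular Gaussian sequences. Its proof uses a differential equation for a characteristic function, in the manner of Tikhomirov [8]. The lower bounds use a cascade of clipped moving averages, which turns an undetectable shift of white noise into a much larger shift of the mean. Building slowly mixing examples scale by scale is a familiar device; see Bradley [9]. We know of no earlier minimax lower bound that exhibits a cost of uniform mixing in these problems.

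## 2. PRELIMINARIES

Fix $s>0$, $d\ge1$, $L\ge2$ and $x_0\in\mathcal C=[1/4,3/4]^d$. Put

$$\theta=\frac d{2s+d},\qquad \ell=\log n.$$

The sequence $Z_t=(X_t,Y_t)\in[0,1]^d\times[-L,L]$, $t\in\mathbb Z$, is strictly stationary. We assume that $f\ge1/L$ and that $f$ and $r$ have $s$-Hölder norm at most $L$. Write $g=rf$. The letters $c,C$ denote positive constants that depend on neither $n$ nor the process.

Let $\varphi$ be a tensor product of bounded, compactly supported orthonormal scaling functions. We require its kernel $K(x,y)=\sum_{k\in\mathbb Z^d}\varphi(x-k)\varphi(y-k)$ to reproduce polynomials of degree at most $s$. Daubechies scaling functions of high enough order do so [10]. For dyadic $h$, set $K_h(x,y)=h^{-d}K(x/h,y/h)$ and

$$\hat f(x)=\frac1n\sum_{t=1}^nK_h(x,X_t),\qquad \hat g(x)=\frac1n\sum_{t=1}^nY_tK_h(x,X_t),\qquad \hat r=\frac{\hat g}{\max(\hat f,1/(2L))}. \tag{2.1}$$

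On $\mathcal C$, for small $h$, Taylor's formula and the lower bound on $f$ give

$$|E\hat f-f|+|E\hat g-g|\le Ch^s,\qquad |\hat r-r|\le C(|\hat f-f|+|\hat g-g|). \tag{2.2}$$

Total variation distance (TV) is the supremum over events, and KL is Kullback-Leibler divergence. We use three standard facts.

* Pinsker's inequality [11]: $\mathrm{TV}\le(\mathrm{KL}/2)^{1/2}$.
* The two-point bound [11]: if two laws have $\mathrm{TV}\le1/2$ and their parameters differ by $\Delta$, every estimator has mean squared error at least $\Delta^2/16$ under one of them.
* Šidák's inequality [12]: $P(\max_k|N_k|\le x)\ge\prod_kP(|N_k|\le x)$ for every centred Gaussian vector $(N_k)$.

Throughout, $\mathcal N$ is a standard normal variable.

## 3. MAIN RESULTS

**Definition 3.1:** Let $\mathcal F_i=\sigma(Z_t:t\le i)$. Consider the TV distance between the conditional law of $(Z_t)_{t\ge m}$ given $\mathcal F_0$ and its unconditional law. The essential supremum of this distance is $\phi(m)$, and its expectation is $\beta(m)$.

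If $U$ is $\mathcal F_0$-measurable and $V$ is a function of $(Z_t)_{t\ge m}$, then [13, (1.13)]

$$|\mathrm{Cov}(U,V)|\le2\phi^{1/2}(m)\|U\|_2\|V\|_2. \tag{3.1}$$

**Definition 3.2:** Let $a\ge b\ge0$ be nonincreasing on $[1,\infty)$, with $a\to0$. The class $\mathcal P(a,b)$ consists of the processes of Section 2 with $\phi(m)\le a(m)$ and $\beta(m)\le b(m)$ for all $m\ge1$. Put

$$\mathcal R_n=\inf_{\tilde r}\sup_{\mathcal P(a,b)}E(\tilde r(x_0)-r(x_0))^2,\qquad \mathcal R_n^\infty=\inf_{\tilde r}\sup_{\mathcal P(a,b)}E\sup_{\mathcal C}(\tilde r-r)^2,$$

where $\tilde r$ ranges over all estimators based on $Z_1,\dots,Z_n$. Since $\beta\le\phi$, the class $\mathcal P(a,a)$ imposes only $\phi\le a$.

For exact constants we assume that $b>0$ and that, for some $\gamma\ge0$,

$$b(n^y)/b(n)\to y^{-\gamma}\qquad\text{for every }y>0. \tag{3.2}$$

By monotonicity, the convergence is locally uniform. For $0<\vartheta<1$, put $x_1=\max\{\vartheta,2\gamma/(1+2\gamma)\}$ and

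$$\psi(x)=\sqrt{2\gamma}\,x^{-\gamma-1/2}\ \ (\vartheta\le x<x_1),\qquad \psi(x)=x_1^{-\gamma}(1-x_1)^{-1/2}\ \ (x_1\le x\le1).$$

This function is positive, continuous and nonincreasing. Since $y^{2\gamma}(1-y)$ decreases on $[x_1,1]$,

$$\int_y^1\psi^2\le y^{-2\gamma}\quad(\vartheta\le y\le1),\qquad\text{with equality for }y\le x_1. \tag{3.3}$$

Finally, define

$$\lambda(\gamma,\vartheta)=\int_\vartheta^1\psi=\sqrt{2\gamma}\int_\vartheta^{x_1}x^{-\gamma-1/2}dx+x_1^{-\gamma}\sqrt{1-x_1},\qquad A_n=\sqrt{8\pi}\,\lambda(\gamma,\theta)\,b(n)\sqrt\ell. \tag{3.4}$$

Theorems 3.1-3.4 bound the random parts of $\hat f$ and $\hat g$. Theorems 3.5 and 3.6 construct unfavourable processes. Theorem 3.7 combines them. We begin with a Hoffmann-Jørgensen inequality of the kind used by Peligrad [14].

**Theorem 3.1:** Let $\phi\le a$, and let $\xi_t$ be a fixed function of $Z_t$ with $|\xi_t|\le3$. Put $S_j=\sum_{t=1}^j\xi_t$ and $B_m=1+\max_{j\le m}E|S_j|$. Then, with $C$ depending only on $a$,

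$$E\Big[\exp\Big(\frac{\max_{j\le m}|S_j|}{CB_m}\Big)\,\Big|\,\mathcal F_0\Big]\le e\quad\text{a.s.}$$

**Proof:** Choose $k$ with $a(k)\le1/8$, and put $y=3k+8B_m$. Removing the first $k$ terms and applying Markov's inequality gives $P(|S_m-S_i|>y\mid\mathcal F_i)\le1/4$ for $0\le i\le m$. Stopping when $|S_j|$ first exceeds $2y$, we obtain

$$\tfrac34P(\max_{j\le m}|S_j|>2y\mid\mathcal F_0)\le P(|S_m|>y\mid\mathcal F_0)\le\tfrac14.$$

This bound holds from every starting time, and hence from stopping times. Restarting at successive passage times gives $P(\max_{j\le m}|S_j|>q(2y+3)\mid\mathcal F_0)\le3^{-q}$ for all integers $q\ge1$. The claim follows. ∎

Now let $|F|\le1$ and $E|F(Z_0)|\le p\le1$. Add an independent sequence of fair signs $\epsilon_t$, which changes neither mixing coefficient, and set

$$\xi_t=F(Z_t)-EF(Z_0)+\sqrt p\,\epsilon_t,\qquad z_u=\exp(-e^{-u}),\qquad v(u)=\sum_{t\in\mathbb Z}z_u^{|t|}E\xi_0\xi_t.$$

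Then $v(u)\ge p$, and $v(u)$ measures the variance per observation at time scale $e^u$. Put $u_0=\log(1/p)$.

**Theorem 3.2:** Let $\phi\le a$ and $\beta\le b$, and fix $C_0,\varepsilon>0$. There are $u_*$ and $C$, depending only on $a,C_0,\varepsilon$, with the following property. Suppose that $u_*\le u_0\le u_1\le\ell$, and that $w$ is supported in $[u_1,\ell]$ with $\int w^2\le1$ and $|w|\le C_0/\sqrt\ell$. Then

$$\Big|\int w(u)(\log v)'(u)\,du\Big|\le(\sqrt{8\pi}+\varepsilon)\,b(e^{u_1})+\frac C{\sqrt\ell}.$$

**Proof:** All scales $u,x,y$ below are at least $u_0$. The $o(1)$ terms are uniform as $u_0\to\infty$. Write $H^{(j)}$ for a variable $H$ evaluated on the sequence shifted by $j$. Put

$$U_u=\sum_{t\ge0}z_u^t\xi_{-t},\qquad V_u=\sum_{t\ge1}z_u^t\xi_t,\qquad \sigma^2(u)=e^uv(u),\qquad Q_u=\frac{U_uV_u}{\sigma^2(u)},\qquad W=\int w(u)Q_u\,du.$$

Define $\tilde Q_u$ and $\tilde W$ in the same way, but with $V_u$ computed from an independent copy of $\xi$. We show that $W$ and $\tilde W$ are nearly normal, and then compare their laws.

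*Step 1: second moments.* Direct summation gives

$$(\log v)'(u)=2EQ_u,\qquad EU_uU_x=\frac{v(u)+v(x)}{2(1-z_uz_x)},\qquad EV_uV_x=z_uz_xEU_uU_x. \tag{3.5}$$

Hence $\|V_u\|_2\le\|U_u\|_2\asymp\sigma(u)\ge(pe^u)^{1/2}\ge1$. Remove the first $k$ terms of $V_u$, and use (3.1) and $E\xi_0^2\le2p$. This gives $|EQ_u|\le C(ke^{-u/2}+a^{1/2}(k))$ for every $k$. So $(\log v)'=o(1)$, and for large $u_*$,

$$\sigma(x)\le e^{-(u-x)/4}\sigma(u)\qquad(x\le u). \tag{3.6}$$

Since $z_uz_x(1-z_uz_x)^{-2}\le(e^{-u}+e^{-x})^{-2}$, (3.5) also gives

$$0\le E\tilde Q_u\tilde Q_x\le\frac{\cosh^2\big(\frac12\log(v(u)/v(x))\big)}{4\cosh^2((u-x)/2)}.$$

The integral of the right side over $x\ge u_0$ is at most $1+o(1)$. Using $2|w(u)w(x)|\le w^2(u)+w^2(x)$, we conclude that

$$E\tilde W=0,\qquad \mathrm{Var}\,\tilde W\le1+o(1). \tag{3.7}$$

*Step 2: higher moments.* The identity $S_j=U_u^{(j)}-U_u+(1-z_u)\sum_{t=0}^{j-1}U_u^{(t)}$ gives $\|S_j\|_2\le C\sigma(u)$ for $j\le2e^u$. Sum by parts over blocks of length $\lceil e^u\rceil$ and apply Theorem 3.1. For each $q\ge2$,

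$$\|U_u\|_q+\|V_u\|_q\le C\max_{j\le2e^u}\|S_j\|_q\le C_q\sigma(u). \tag{3.8}$$

We also have $U_u^{(j)}=z_u^jU_u+\sum_{t=1}^jz_u^{j-t}\xi_t$ and $V_u=z_u^jV_u^{(j)}+\sum_{t=1}^jz_u^t\xi_t$. By (3.6) and (3.8),

$$\|Q_u\|_q\le C_q,\qquad \|Q_u^{(j)}-Q_u\|_q\le C_qe^{-(u-x)/4}\quad(0\le j\le e^x,\ x\le u). \tag{3.9}$$

Deleting all terms with $|t|>R$ changes $Q_u$ by at most $C_qz_u^R\le C_qe^u/R$ in $L^q$.

*Step 3: distant scales decouple.* Consider variables with bounded $L^2$ norms. Call $H$ *slow at $x$* if $\|H^{(j)}-H\|_2\le Ce^{-(x-x')/4}$ whenever $u_0\le x'\le x$ and $0\le j\le e^{x'}$. Call $G$ *local at $y$* if, for each integer $R\ge e^y$, it is within $Ce^y/R$ in $L^2$ of a function $G_R$ of $(\xi_t)_{|t|\le R}$. We claim that such variables satisfy

$$|\mathrm{Cov}(H,G)|\le Ce^{-(x-y)/12}\qquad(y\le x). \tag{3.10}$$

We may assume that $\Delta=x-y$ is large. Let $R=\lceil e^{y+\Delta/3}\rceil$, and let $D_N$ be the standard deviation of $\sum_{j=0}^{N-1}G_R^{(j)}$. Shift the second half of a sum of length $2N$ by $3R$ and use (3.1). For large $u_*$, this gives $D_{2N}\le2^{3/4}D_N+CR$. Thus $D_N/N\le C(R/N)^{1/4}$ for $N=2^kR$.

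Take the largest such $N\le e^{y+2\Delta/3}$. By stationarity and slowness,

$$\mathrm{Cov}(H,G)=\frac1N\sum_{j=0}^{N-1}\mathrm{Cov}(H^{(j)},G^{(j)})=\mathrm{Cov}\Big(H,\frac1N\sum_{j=0}^{N-1}G_R^{(j)}\Big)+O(e^{-\Delta/12}).$$

This proves (3.10).

*Step 4: normal approximation.* Put $W(u)=\int_{u_0}^uw(x)Q_x\,dx$, $\chi(u)=Ee^{iW(u)}$, $G_y=Q_ye^{iW(y)}$ and $\bar Q_u=Q_u-EQ_u$. Covariances of complex variables are taken bilinearly. Use $e^{iW(u)}=1+i\int_{u_0}^uw(x)G_x\,dx$ twice in $\chi'(u)=iw(u)EG_u$. For almost every $u$,

$$\begin{aligned}\chi'(u)={}&iw(u)EQ_u\,\chi(u)-w(u)\int_{u_0}^uw(x)\mathrm{Cov}(Q_u,Q_x)\chi(x)\,dx\\&-iw(u)\iint_{u_0<y<x<u}w(x)w(y)\mathrm{Cov}(\bar Q_uQ_x,G_y)\,dy\,dx.\end{aligned}$$

By Step 2 and Hölder's inequality, $\bar Q_uQ_x$ is slow at $x$ and $G_y$ is local at $y$. The last covariance also equals $\mathrm{Cov}(Q_u,Q_x(G_y-EG_y))$, whose arguments are slow at $u$ and local at $x$. The geometric mean of the two bounds from (3.10) is $Ce^{-(u-y)/24}$. Hence the last term is $O(\ell^{-3/2})$.

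Next, $|\mathrm{Cov}(Q_u,Q_x)|\le Ce^{-(u-x)/12}$ and $|\chi(u)-\chi(x)|\le C(u-x)/\sqrt\ell$. Therefore

$$\chi'(u)=\Big[iw(u)EQ_u-w(u)\int_{u_0}^uw(x)\mathrm{Cov}(Q_u,Q_x)\,dx\Big]\chi(u)+O(\ell^{-3/2}).$$

The real part of the bracket is $O(1/\ell)$, so the integrating factor and its inverse are bounded. Solve this equation with $\tau w$ in place of $w$. Uniformly for bounded $\tau$,

$$Ee^{i\tau W}=\exp\big(i\tau EW-\tfrac12\tau^2\mathrm{Var}\,W\big)+O(\ell^{-1/2}). \tag{3.11}$$

The pair formed by $\xi$ and its copy has $\phi\le2a$. The same argument therefore gives (3.11) for $\tilde W$.

*Step 5: comparison.* Delete the terms with $t<e^{u_1}$ from each $V_u$. By (3.6) and (3.8), this changes $W$ and $\tilde W$ by $O(\ell^{-1/2})$ in $L^1$. The resulting laws are within TV distance $b(e^{u_1})$. So, for $|\Psi|\le1$ with bounded Lipschitz constant,

$$|E\Psi(W)-E\Psi(\tilde W)|\le2b(e^{u_1})+C\ell^{-1/2}. \tag{3.12}$$

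First take $\Psi(x)=e^{i\tau x}$, for all $\tau\in[0,1]$. Together with (3.7) and (3.11), this shows that $\mathrm{Var}\,W-\mathrm{Var}\,\tilde W=o(1)$ and $EW=o(1)$.

Add to both variables an independent centred normal variable of variance $(1-\mathrm{Var}\,\tilde W)_+$. This preserves (3.11) and (3.12), and makes both variances $1+o(1)$.

Now let $\Psi$ be a Fejér mean of an odd square wave with a long period. It is an odd trigonometric polynomial with $|\Psi|\le1$, and $E\Psi'(\mathcal N)=E\mathcal N\Psi(\mathcal N)$ can be made arbitrarily close to $\sqrt{2/\pi}$. By (3.11), oddness and the mean value theorem, the left side of (3.12) equals

$$|EW|\,(E\Psi'(\mathcal N)+o(1))+O(\ell^{-1/2}).$$

Thus $|EW|\le(\sqrt{2\pi}+\varepsilon/2)b(e^{u_1})+C\ell^{-1/2}$. By (3.5), $2EW=\int w(\log v)'$, which completes the proof. ∎

Write $S_j(F)=\sum_{t=1}^j(F(Z_t)-EF(Z_t))$.

**Theorem 3.3:** Let $\phi\le a$, $\beta\le b$ and $0<\vartheta<1$. Suppose that $|F|\le1$, $E|F(Z_0)|\le p\le n^{-\vartheta}$ and $1/p\le m\le n$. For large $n$,

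$$\max_{j\le m}ES_j^2(F)\le Cmp\Lambda,\qquad \Lambda=\exp\{6b(n^\vartheta)\sqrt\ell\}.$$

Under (3.2), for each $\varepsilon>0$ we may instead take $\Lambda=\exp\{(\sqrt{8\pi}\,\lambda(\gamma,\vartheta)+\varepsilon)b(n)\sqrt\ell\}$.

**Proof:** The partial sums of $\xi$ satisfy $E|S_j|\le2jp+\sqrt{jp}\le6$ for $j\le2/p$. Theorem 3.1 and the first inequality in (3.8) give $\sigma(u_0)\le C$, that is, $v(u_0)\le Cp$. Also, by (3.8), $ES_j^2(F)\le ES_j^2\le Cm\,v(\log m)$ for $j\le m$. It remains to bound $I=\int_{u_0}^{\log m}(\log v)'$.

For the first assertion, apply Theorem 3.2 with $w=\ell^{-1/2}$ on $[u_0,\log m]$, and note that $\sqrt{8\pi}<6$.

For the second, let $\nu$ be the positive measure on $[\vartheta,x_1]$ with $\nu([\vartheta,x])=1/\psi(x)$. Define

$$w_y(u)=y^\gamma\ell^{-1/2}\psi(u/\ell)\,\mathbf 1\{\max(u_0,y\ell)\le u\le\log m\}.$$

By (3.3), $\int w_y^2\le1$. On $[u_0,\log m]$ we have $\sqrt\ell\int y^{-\gamma}w_y\,\nu(dy)=1$. Theorem 3.2 and (3.2) give, for any $\varepsilon'>0$ and large $n$,

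$$I\le(\sqrt{8\pi}+\varepsilon')\,b(n)\sqrt\ell\int y^{-2\gamma}\nu(dy)+C.$$

By the equality in (3.3) and Fubini's theorem, the integral equals $\int_\vartheta^1\psi^2(x)\,\nu([\vartheta,x])\,dx=\lambda(\gamma,\vartheta)$. ∎

Both choices of $\Lambda$ are $n^{o(1)}$. For the sup norm we need one more fact: only a few locations can have inflated variance at once.

**Theorem 3.4:** In the setting of Theorem 3.3, let $\vartheta<\theta$ and $p=n^{-\theta+o(1)}$. Let $(F_k)$ be at most $n$ functions with disjoint supports, $|F_k|\le1$ and $E|F_k(Z_0)|\le p$. For large $n$,

$$E\max_kS_n^2(F_k)\le Cnp\,\{\ell+\Lambda\log(\Lambda\ell)\}.$$

**Proof:** For $m_i=2^i\lceil1/p\rceil\le n$, put $v_{k,i}=ES_{m_i}^2(F_k)/(m_ip)$ and $v_k^*=1+\max_iv_{k,i}$. Theorems 3.1 and 3.3 give $v_{k,0}\le C$ and $v_k^*\le C\Lambda$.

Write $j$ as a sum of distinct $m_i$ and a remainder smaller than $m_0$. This gives $\|S_j(F_k)\|_2\le C(mpv_k^*)^{1/2}$ for $j\le m$ and $1/p\le m\le n$. For an integer $2\le q\le2\ell$, split the sample into $q$ blocks and iterate the conditional bound of Theorem 3.1. We obtain $\|S_n(F_k)\|_q\le C(qnpv_k^*)^{1/2}$. Taking $q\asymp\log(e|I|)$ gives, for any nonempty set $I$ of indices,

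$$E\max_{k\in I}S_n^2(F_k)\le Cnp\,\log(e|I|)\max_{k\in I}v_k^*. \tag{3.13}$$

Now suppose that $|I|=N=\lceil(\Lambda\ell)^4\rceil=n^{o(1)}$, and let $m=m_i$. For a unit vector $(\alpha_k)_{k\in I}$, the function $F=\sum\alpha_kF_k$ satisfies $|F|\le1$ and $E|F|\le\sqrt Np\le n^{-\vartheta}$. Theorems 3.1 and 3.3 bound $|E(S_m(F)\mid\mathcal F_0)|^2$ by $Cm\sqrt Np\Lambda$. The supremum over a countable dense set of unit vectors gives

$$\sum_{k\in I}|E(S_m(F_k)\mid\mathcal F_0)|^2\le Cm\sqrt Np\Lambda\quad\text{a.s.}$$

The quantity $mp(v_{k,i+1}-v_{k,i})$ is the covariance of two adjacent block sums. By Cauchy-Schwarz,

$$\sum_{k\in I}|v_{k,i+1}-v_{k,i}|\le C(N\Lambda)^{1/2}(\sqrt N\Lambda)^{1/2}.$$

Summing over $i$, we get $\sum_{k\in I}v_k^*\le CN+CN^{3/4}\Lambda\ell\le C_1N$. Hence fewer than $N$ indices have $v_k^*>C_1$. Apply (3.13) separately to these indices and to the rest. ∎

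We turn to lower bounds. Fix $0<\rho\le1$ and $B\ge2$. For $1\le k\le M$, let $T_k=\lceil e^{k\rho}\rceil$ and choose gains $0\le c_k\le\bar c$. Put

$$R=1+\sum_kT_k,\qquad \kappa=\bar c\sqrt M,\qquad \pi_B=P(|\mathcal N|\le B-1),\qquad \Gamma=\prod_k(1+\pi_Bc_k).$$

Let $\varepsilon_B=\|(|\mathcal N|+1-B)_+\|_2$, and let $[x]_B$ denote $x$ clipped to $[-B,B]$. Take independent standard normal $\zeta_t$ and a shift $0\le\delta\le1/(2\sqrt{T_M})$. Starting from the coarsest scale, define

$$y_t^M=\zeta_t+\delta,\qquad I_k(t)=T_k^{-1/2}\sum_{i=1}^{T_k}y_{t-i}^k,\qquad y_t^{k-1}=y_t^k+c_kT_k^{-1/2}[I_k(t)]_B. \tag{3.14}$$

The output $\eta_t=\operatorname{sign}y_t^0$ is stationary. It is a fixed function of $\zeta_t+\delta,\dots,\zeta_{t-R+1}+\delta$, so $\phi_\eta(R)=0$.

**Theorem 3.5:** If $\kappa$ is small enough in terms of $\rho$ and $B$, the following hold, with $C$ depending only on $\rho$.

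1) The mean $\mu(\delta)=E\eta_0$ is continuous, $\mu(0)=0$, and $\mu(\delta)\ge\Gamma\delta/3$.

2) $\phi_\eta(1)\le CB\kappa$.

3) For every $j\ge1$,

$$\beta_\eta(j)\le\Big(\frac{\coth(\rho/2)}{4\pi}\sum_{k:\,T_k\ge j}c_k^2\Big)^{1/2}+C(\varepsilon_B\kappa+B^2\kappa^2+\bar c).$$

**Proof:** Put $N_k(t)=T_k^{-1/2}\sum_{i=1}^{T_k}\zeta_{t-i}$. The $T_k$ grow geometrically, so for every input path

$$I_k(t)=N_k(t)+\delta\sqrt{T_k}+O(B\bar c). \tag{3.15}$$

For small $\kappa$, we therefore have $|I_k(t)-N_k(t)|\le1$. Similarly, $|y_t^0-\zeta_t|\le1$.

1) Let $J_t^k=(y_t^k(\delta)-y_t^k(0))/\delta$. All the maps in (3.14) are monotone, so $J_t^k\ge0$. When $|N_k(t)|\le B-1$, neither version of $I_k(t)$ is clipped. Hence

$$J_t^M=1,\qquad J_t^{k-1}\ge J_t^k+c_k\mathbf 1\{|N_k(t)|\le B-1\}\frac1{T_k}\sum_{i=1}^{T_k}J_{t-i}^k.$$

Expand this recursion. Each subset $S\subset\{1,\dots,M\}$ contributes $\prod_{k\in S}c_k$ times an average of products $\prod_{k\in S}\mathbf 1\{|N_k(t_k)|\le B-1\}$, with deterministic times $t_k$. By Šidák's inequality, each product has mean at least $\pi_B^{|S|}$. Thus $EJ_t^0\ge\Gamma$.

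The variable $y_t^0-\zeta_t$ is independent of $\zeta_t$. So $\mu(\delta)=2E\Phi(y_t^0-\zeta_t)-1$, where $\Phi$ is the normal distribution function. This is continuous in $\delta$ and vanishes at zero by symmetry. The lower bound follows because $2\Phi'\ge1/3$ on $[-1,1]$.

2) We work on a finite horizon $1\le t\le H$. All bounds are uniform in $H$, so they extend to the whole future. Let $P_\omega$ be the law of $(y_t^0)_{1\le t\le H}$ when $(\zeta_t)_{t\le0}=\omega$. Given the past, the output determines the innovations through a triangular map with unit Jacobian.

Take two pasts $\omega,\omega'$ and one common output path. Let $\zeta,\zeta'$ be the corresponding innovations, and put

$$\Delta_k(t)=c_kT_k^{-1/2}\big([I_k(t)]_B-[I'_k(t)]_B\big),\qquad \Delta=\sum_k\Delta_k.$$

For $t\ge1$ we have $(y_t^k)'-y_t^k=\sum_{i\le k}\Delta_i(t)$. In particular, $\zeta'_t-\zeta_t=\Delta(t)$, which depends only on the pasts and on earlier outputs. Therefore

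$$\frac{dP_\omega}{dP_{\omega'}}=\exp\Big(\sum_t\Delta(t)\zeta'_t-\frac12\sum_t\Delta^2(t)\Big). \tag{3.16}$$

Write $|\cdot|_q$ for sequence norms in $t$. Clipping gives $|\Delta_k|_\infty\le2B\bar c/\sqrt{T_k}$. For $t>T_k$ the averaging window contains only positive times, so

$$|\Delta_k(t)|\le\frac{\bar c}{T_k}\sum_{l=1}^{T_k}\sum_{i\le k}|\Delta_i(t-l)|. \tag{3.17}$$

Hence $|\Delta_k|_1\le2B\bar c\sqrt{T_k}+\bar c\sum_{i\le k}|\Delta_i|_1$. Divide by $\sqrt{T_k}$ and maximize over $k$. For small $\bar c$, this gives $|\Delta_k|_1\le4B\bar c\sqrt{T_k}$.

For any sequences $x_1,\dots,x_M$,

$$|x_k|_1\le\alpha\sqrt{T_k}\ \text{ and }\ |x_k|_\infty\le\alpha/\sqrt{T_k}\ \text{ for all }k\quad\Longrightarrow\quad\Big|\sum_kx_k\Big|_2\le C\alpha\sqrt M. \tag{3.18}$$

Indeed, the squared norm is at most $2\sum_{i\le k}|x_i|_1|x_k|_\infty$. Thus $|\Delta|_2\le D:=CB\kappa$ for all pasts and outputs. By (3.16) and Pinsker's inequality,

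$$\mathrm{TV}(P_\omega,P_{\omega'})\le D/2. \tag{3.19}$$

This proves 2).

3) Take $\omega'=0$, so that the $\zeta'_t$, $t\ge1$, are independent standard normal under $P_0$. Let $\omega$ be an independent standard normal past. Define the linearization

$$\Delta^*(t)=\sum_{k:\,T_k\ge t}\frac{c_k}{T_k}\sum_{i=t}^{T_k}\omega_{t-i}=\sum_{i\ge t}\alpha_i\omega_{t-i},\qquad \alpha_i=\sum_{k:\,T_k\ge i}\frac{c_k}{T_k}.$$

The bounds in 2) give

$$\sum_{t\le T_k}|\Delta(t)|\le\sum_{i\le k}|\Delta_i|_1+T_k\sum_{i>k}|\Delta_i|_\infty\le CB\bar c\sqrt{T_k}.$$

So, for $t\le T_k$, (3.15) remains true when the innovations $\zeta_i$ with $i\ge1$ are replaced by $\zeta'_i$. Each of $I_k(t)$ and $I'_k(t)$ is then within 1 of a centred normal variable of variance at most 1. Their difference is $T_k^{-1/2}\sum_{i=t}^{T_k}\omega_{t-i}+O(B\bar c)$. Consequently, for $t\le T_k$, $\Delta_k(t)$ differs from the $k$th term of $\Delta^*(t)$ by at most $C\bar c(\varepsilon_B+B\bar c)/\sqrt{T_k}$ in $L^2$.

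Apply (3.18) to these $L^2$ norms. By (3.17), it also applies pathwise to the parts with $t>T_k$, with $\alpha=CB\bar c^2$. We obtain

$$(E|\Delta-\Delta^*|_2^2)^{1/2}\le C(\varepsilon_B+B\bar c)\kappa. \tag{3.20}$$

Fix $\omega$. Under $P_0$, the martingale sum $G=\sum_t\Delta(t)\zeta'_t$ satisfies $E_0e^{\tau G}\le e^{\tau^2D^2/2}$ for real $\tau$. We may assume that $D\le1$. By Taylor's formula, (3.16) equals $1+G+O(D^2)$ in $L^1(P_0)$.

Let $\mathcal A$ be an event determined by $(y_t^0)_{t\ge j}$. By (3.19), $P_0(\mathcal A\mid\zeta'_1,\dots,\zeta'_{j-1})$ has oscillation at most $D/2$. The part of $G$ with $t<j$ is centred and has $L^1$ norm at most $D$. It therefore contributes at most $D^2$ to $|E_0(G\mathbf 1_{\mathcal A})|$. Thus

$$\Big|P_\omega(\mathcal A)-P_0(\mathcal A)-E_0\Big[\mathbf 1_{\mathcal A}\sum_{t\ge j}\Delta^*(t)\zeta'_t\Big]\Big|\le CD^2+(E_0|\Delta-\Delta^*|_2^2)^{1/2}.$$

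For fixed $\omega$, the sum on the left is centred normal. The expectation containing it is therefore at most $(\sum_{t\ge j}\Delta^*(t)^2/(2\pi))^{1/2}$ in absolute value. That expectation is also linear in $\omega$, so it vanishes when we average over $\omega$ to obtain the stationary law.

Subtract the averaged relation, take the supremum over $\mathcal A$, and average over $\omega$ again. With (3.20), this gives

$$\beta_\eta(j)\le\Big(\frac1{2\pi}\sum_{i\ge j}i\alpha_i^2\Big)^{1/2}+C(\varepsilon_B\kappa+B^2\kappa^2).$$

Finally, summing over indices with $T_k,T_l\ge j$,

$$\sum_{i\ge j}i\alpha_i^2\le\sum_{k,l}c_kc_l\frac{\min(T_k,T_l)+1}{2\max(T_k,T_l)}\le\frac12\sum_{k,l}c_kc_le^{-\rho|k-l|}+C\bar c^2\le\frac{\coth(\rho/2)}2\sum_kc_k^2+C\bar c^2.$$

This proves 3). ∎

The next theorem places this sequence inside a small window around $x_0$.

**Theorem 3.6:** In the setting of Theorem 3.5, let $M$ be the largest integer for which $R\le n^{1-\theta}$. Suppose that, for all admissible $\delta$ and all $1\le m\le n$,

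$$\phi_\eta(\lceil mn^{-\theta}\rceil)\le a(m),\qquad \beta_\eta(\lceil mn^{-\theta}\rceil)\le b(m). \tag{3.21}$$

Then $\mathcal R_n\ge c(\Gamma^2/n)^{1-\theta}$ for large $n$. The same bound holds for estimating $f(x_0)$.

**Proof:** Put $p=h^d=(\Gamma^2/n)^\theta$. Since $1\le\Gamma\le e^{\kappa\sqrt M}=n^{o(1)}$, we have $p\ge n^{-\theta}$ and $p\to0$. Let $I$ be the cube of side $h$ centred at $x_0$. Fix a smooth function $\Psi$ supported in $(-1/2,1/2)^d$, with $|\Psi|\le1$, $\Psi(0)=1$ and $\int\Psi=0$. Write $\Psi_h(x)=\Psi((x-x_0)/h)$.

*Construction.* Independently of $\eta$, mark each integer time with probability $p$, independently across times. Number the marked times $\dots<\tau_0\le0<\tau_1<\dots$, and put

$$j_0=0,\qquad j_i-j_{i-1}=\lceil p(\tau_i-\tau_{i-1})\rceil.$$

Given the marks and $\eta$, draw the $Z_t$ independently. At an unmarked time, $Z_t$ is uniform on $([0,1]^d\setminus I)\times\{\pm1\}$. At time $\tau_i$, it has density $1+\eta_{j_i}y\Psi_h(x)$ with respect to the uniform law on $I\times\{\pm1\}$.

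Because $\eta$ is stationary, only the differences of the $j_i$ affect the law. Hence $Z$ is stationary, with $f=1$ and $r=\mu(\delta)\Psi_h$. For density estimation use $1+\eta_{j_i}\Psi_h(x)$ instead, which gives $f=1+\mu(\delta)\Psi_h$ and $r=0$.

*Mixing.* The past of $Z$ involves only $\eta_j$ with $j\le0$. Let $\tau_i$ be the first marked time at or after $m$. Then $j_i\ge pm$, whatever the marks. The future $(Z_t)_{t\ge m}$ is generated from the marks at times $t\ge m$ and from $(\eta_{j_i+j})_{j\ge0}$. Conditioning on all the marks, and then integrating out those at positive times, gives

$$\phi(m)\le\phi_\eta(\lceil pm\rceil),\qquad \beta(m)\le\beta_\eta(\lceil pm\rceil).$$

For $m\le n$, the required bounds follow from (3.21). For $m\ge n$, both coefficients vanish, because $pm\ge R$.

*Two hypotheses.* Let $\delta_1=1/(2\sqrt{np})$, which is admissible because $T_M\le np$. Theorem 3.5 gives $\mu(\delta_1)\ge\Gamma/(6\sqrt{np})=h^s/6$. Choose $\delta\le\delta_1$ with $\mu(\delta)=c_0h^s$, where $c_0$ is a small constant. The processes with shifts $0$ and $\delta$ then both belong to $\mathcal P(a,b)$.

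Suppose that $V$ of the times $1,\dots,n$ are marked. Given the marks, the sample involves at most $V+np+R$ of the variables $\zeta_t+\delta$. The divergence between the two sample laws is therefore at most

$$\tfrac12\delta^2E(V+np+R)\le\tfrac32\delta_1^2np=\tfrac38.$$

Their TV distance is below $1/2$, and their targets differ by $c_0h^s$. The two-point bound gives risk at least $ch^{2s}=c(\Gamma^2/n)^{1-\theta}$. ∎

We can now determine the minimax risks.

**Theorem 3.7:** The following hold for all large $n$, both for $r$ and with $f$ in place of $r$. The upper bounds are attained by (2.1), with bandwidths chosen from $s$ and $b$.

1) For all $a,b$ as in Definition 3.2,

$$c\,n^{-\frac{2s}{2s+d}}e^{c\,b(n)\sqrt{\log n}}\le\mathcal R_n\le C\,n^{-\frac{2s}{2s+d}}e^{6b(n^{\theta/2})\sqrt{\log n}}.$$

In particular, $\mathcal R_n=O(n^{-2s/(2s+d)})$ if and only if $b(n)=O(1/\sqrt{\log n})$.

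2) Suppose also that (3.2) holds and $a/b\to\infty$. For every $\varepsilon>0$, with constants depending on $\varepsilon$,

$$c\Big(\frac{e^{(1-\varepsilon)A_n}}n\Big)^{\frac{2s}{2s+d}}\le\mathcal R_n\le C\Big(\frac{e^{(1+\varepsilon)A_n}}n\Big)^{\frac{2s}{2s+d}},$$

$$c\Big(\frac{\log n+e^{(1-\varepsilon)A_n}}n\Big)^{\frac{2s}{2s+d}}\le\mathcal R_n^\infty\le C\Big(\frac{\log n+e^{(1+\varepsilon)A_n}}n\Big)^{\frac{2s}{2s+d}}.$$

The upper bounds do not need $a/b\to\infty$.

**Proof:** *Upper bounds.* For 1), take $\vartheta=\theta/2$ in Theorem 3.3. For 2), take $\vartheta<\theta$ close to $\theta$. By continuity of $\lambda$, we may then use $\Lambda=e^{(1+\varepsilon/2)A_n}$.

Suitable constant multiples of $\varphi(X/h-k)$ and $Y\varphi(X/h-k)$ are bounded by 1 and have $L^1$ norm at most $p=Ch^d$. They fall into a bounded number of families with disjoint supports, and only a bounded number of them contribute at any point. Let $h^d=n^{-\theta+o(1)}$. By (2.2) and Theorems 3.3 and 3.4, the risks are at most

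$$C\Big(h^{2s}+\frac{\Lambda^*}{nh^d}\Big),$$

where $\Lambda^*=\Lambda$ at a point and $\Lambda^*=\ell+\Lambda\log(\Lambda\ell)$ in the sup norm. Choose $h^d\asymp(\Lambda^*/n)^\theta$. The stated bounds follow, since $\Lambda\log(\Lambda\ell)\le C(\ell+\Lambda^{1+\varepsilon'})$ for each $\varepsilon'>0$.

*Lower bound in 1).* In Theorem 3.6 we have $M\rho=(1-\theta)\ell+O(1)$. Take $\rho=1$, $B=3$ and $c_k=c\,b(n)/\sqrt\ell$ with $c$ small. Theorem 3.5 gives $\phi_\eta(1)\le b(n)$, which implies (3.21). Also $\log\Gamma\ge c'b(n)\sqrt\ell$. Theorem 3.6 gives the bound.

*Lower bounds in 2).* We may assume that $\varepsilon<1$. Take $\psi$ with $\vartheta=\theta$, and put

$$c_k=(1-\varepsilon/3)\sqrt{2\pi}\,\rho\,\psi(\theta+k\rho/\ell)\,\frac{b(n)}{\sqrt\ell},\qquad \bar c=\max_kc_k.$$

Then $\kappa\le C_\rho b(n)$ and $\bar c=o(b(n))$. The first condition in (3.21) holds for large $n$, because $\phi_\eta(1)\le C_\rho Bb(n)\le a(n)$.

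For the second condition, let $\theta\le y\le1$. If $T_k\ge n^{y-\theta}$, then $\theta+k\rho/\ell\ge y-(\log2)/\ell$. A Riemann sum, (3.3) and Theorem 3.5 give, uniformly in $y$,

$$\beta_\eta(\lceil n^{y-\theta}\rceil)\le\Big[(1-\varepsilon/3)\sqrt{\tfrac\rho2\coth\tfrac\rho2}+C_\rho\varepsilon_B+o(1)\Big]y^{-\gamma}b(n).$$

Choose $\rho$ small and then $B$ large, so that the bracket has limit below 1 and $\pi_B\ge1-\varepsilon/3$. By (3.2), the right side is at most $b(n^y)$ for large $n$. This covers $n^\theta\le m\le n$, and the case $y=\theta$ covers $m<n^\theta$. So (3.21) holds.

Moreover,

$$2\log\Gamma=(2\pi_B+o(1))\sum_kc_k=(\pi_B+o(1))(1-\varepsilon/3)A_n\ge(1-\varepsilon)A_n.$$

Theorem 3.6 gives the lower bound on $\mathcal R_n$.

For the sup norm, $\mathcal R_n^\infty\ge\mathcal R_n$. The class also contains independent samples, for which the risk is at least $c(\ell/n)^{1-\theta}$. This is the classical bound [11, 15]: apply Fano's lemma to $ch^{-d}$ disjoint translates of $c_0h^s\Psi_h$, with $h^d=(\ell/n)^\theta$ and $c_0$ small. The larger of the two bounds gives the claim. ∎

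**Remark:** In the regression lower bound, the design is independent and uniform and $Y_t=\pm1$. The loss comes entirely from dependence of the errors. As usual in a minimax bound, the unfavourable process varies with $n$.

If instead the errors are centred and independent given the whole design, as in [2], then $\hat r(x_0)$ needs no mixing rate. To see this, take $h^d\asymp n^{-\theta}$ and write

$$\hat g(x_0)-r(x_0)\hat f(x_0)=\frac1n\sum_tK_h(x_0,X_t)\varepsilon_t+\frac1n\sum_tK_h(x_0,X_t)(r(X_t)-r(x_0)).$$

The first term has second moment $O(1/(nh^d))$. The second has mean $O(h^s)$ and, by Theorem 3.3, variance at most $h^{2\min(s,1)}n^{o(1)}/(nh^d)$. Truncating the denominator adds an error of at most $C|\hat f(x_0)-f(x_0)|^2$, which is negligible by Theorems 3.1 and 3.3. So the ratio keeps the independent-data rate in that model, even when no estimator of $f(x_0)$ can.

**Example:** First let $a(m)=b(m)=(\log m)^{-\gamma}$ for large $m$, with $\gamma>0$. The condition of [2] fails for every $\gamma$, and the dyadic condition $\sum_ka^{1/2}(2^k)<\infty$ requires $\gamma>2$. Theorem 3.7 shows that the pointwise independent-data rate holds exactly when $\gamma\ge1/2$. For $\gamma<1/2$, the minimax risk is larger by a factor whose logarithm has order $(\log n)^{1/2-\gamma}$.

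Next let $d=1$ and $s\ge1/2$. For large $m$, take $a(m)=(\log m)^{-1/4}$ and $b(m)=\alpha\log\log m/\sqrt{\log m}$, with $\alpha>0$. Here $\gamma=1/2$ and $\lambda=1+\log(s+1/2)$. Therefore

$$\mathcal R_n=\Big(\frac{(\log n)^{\alpha/\alpha_*+o(1)}}n\Big)^{\frac{2s}{2s+1}},\qquad \alpha_*=\frac1{\sqrt{8\pi}\,(1+\log(s+1/2))}.$$

If $\alpha<\alpha_*$, the wavelet-kernel estimator attains the independent-data sup-norm rate. If $\alpha>\alpha_*$, no estimator does. For $s=2$, the critical value is $\alpha_*\approx0.104$.

We have not decided the boundary case $\alpha=\alpha_*$, nor found the exact constant in the exponent when $a=b$.
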